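# The best achievable precision of A/B experiments with a budget of trigger checks

Claude

*Autonomous unpublished manuscript*

## Abstract

When an A/B experiment compares two models, only the *trigger* observations, on which their outputs differ, carry a treatment effect. Knowing these observations improves precision, but every check costs a model evaluation. Das, Lee and Sinha proposed checking a fixed number of observations per product. We determine the smallest error that any use of the same budget can achieve.

With $m$ checks per product on average, a product of trigger intensity $r$ is worth as much as a product of known intensity with noise variance $\sigma^2+s^2/(mr)$. Here $\sigma^2$ and $s$ bound the second and first absolute moments of the response. This rule, together with the option of ignoring triggers, gives the minimax error up to universal constants. It holds for every intensity distribution, sample size and budget, with or without a linear treatment effect. The lower bound covers all sequential designs, and one method attains it without knowing the intensity distribution. For small linear effects we also find and attain the exact constant, and we show that non-adaptive sampling can lose an unbounded factor.

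## 1 Introduction

Many online experiments test a model change that alters few outputs. Most of the data is then noise, and an analysis that concentrates on the affected products can be far more precise than a difference in means [2]. To find those products, one has to run the other model on logged requests, which is expensive.

Das, Lee and Sinha [1] reduce this cost by sampling. They check $m$ observations per product, estimate its *trigger intensity* (its fraction of trigger observations), and insert the estimate in a linear regression. They bound the resulting bias and excess variance by multiples of $1/m$.

Their analysis concerns one design and one estimator. It leaves open how much precision a budget can buy, how the budget should be spent, and how much the answer depends on the linear model. We answer these three questions.

**1) The minimax error.** Theorem 5.2 gives an explicit finite-sample formula, up to universal constants, for each intensity distribution. It covers the linear model, arbitrary bounded effects per trigger, and the cases between. The lower bound allows a design to know the distribution and to use all responses and earlier checks.

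**2) A method that attains it.** Each product gets a short search for a first trigger, and a successful search is continued until eleven more triggers appear. The method does not know the intensity distribution.

**3) The exact constant for small linear effects.** Theorem 6.2 identifies the asymptotic minimax variance and attains it, again without knowing the distribution. Theorem 6.1 gives the best factor of reduction in standard error in closed form, to within an additive 1.2.

**4) Adaptive sampling is necessary.** By Theorem 7.2, designs that fix the numbers of checks in advance, including that of [1], can be worse by an arbitrarily large factor. No choice of estimator repairs this.

## 2 Related Works

Deng and Hu [2] analyze experiments in which all triggers are known. Deng et al. [3] treat triggers observed in one arm only, and Jeunen [4] exploits the overlap between two policies. Weighting by predicted exposure also appears as compliance weighting in instrumental variable analysis [5, 6]. These works take the exposure information as given. We know of no earlier lower bound for the sampling problem of [1].

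Our sampling step builds on inverse sampling, due to Haldane [7], in the exponential-time form of Huber [8]. Athey, Imbens and Ji [9] use inverse sampling of algorithm replays to obtain unbiased inverse-probability weights. Spending more where the residual is larger is familiar from active inference [10], and screening before refining from distilled sensing [11].

The closest theory concerns adaptive sampling of many coins. Lee and Valiant [12] estimate the fraction of coins above a bias gap, and prove lower bounds for fully adaptive algorithms. Sevetlidis et al. [13] obtain minimax rates for adaptive follow-up after random screening, when every positive item has a minimum triggering fraction. Both find a gain from adaptivity. Here the target is a treatment effect, there is no gap or minimum intensity, and the bounds match for each distribution separately.

Medin et al. [14] formulate the one-coin stopping problem of Section 6 and design rules for Beta priors. We show that its value is the efficiency bound of the whole experiment, approximate it for every prior, and attain it when the prior is unknown. The likelihood factorization in our lower bounds is standard; see [15]. We also use the two-point method [16] and the van Trees inequality [17].

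## 3 System overview

There are $N\ge3$ independent and identically distributed products. Product $i$ has an unobserved trigger intensity $r_i$, with distribution $G$ on $[0,\bar r]$, where $0<\bar r\le1$. Its assignment $T_i\in\{0,1\}$ is a fair coin independent of $r_i$. The analyst sees $T_i$ and the product-level response $y_i$ at no cost.

A *check* draws one observation of a product, with replacement, and reports whether it is a trigger. Given all intensities, assignments and responses, the checks are independent, and those on product $i$ are Bernoulli$(r_i)$.

An *evaluation* repeatedly chooses a product to check, then stops and reports an estimate. It may use the assignments, the responses, earlier checks and its own randomization. It has *budget* $B=Nm$ if its expected number of checks is at most $B$ throughout the model. Any real $m>0$ is allowed. An evaluation is *non-adaptive* if it fixes all numbers of checks before seeing the result of any check.

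| Symbol | Definition |
|---|---|
| $G$, $\mu$ | distribution and mean of the trigger intensity |
| $m$ | budget per product |
| $\tau(r)$, $\rho$ | treatment effect at intensity $r$, and its average |
| $\sigma^2$, $s$ | bounds on the second and first absolute moments of the response |
| $\Lambda$, $L$ | bounds on the common effect per trigger and on departures from it |

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds in both directions. Constants are universal unless stated otherwise.

## 4 Customer response model

The response is measured after subtracting any baseline fixed in advance, such as a pre-experiment prediction. Define
$$\tau(r)=E[y\mid r,T=1]-E[y\mid r,T=0].$$
The target is the average treatment effect $\rho=E[\tau(r)]$. We assume
$$E[y^2\mid r,T]\le\sigma^2,\qquad E[\,|y|\mid r,T]\le s,\tag{1}$$
$$|\tau(r)-\beta r|\le Lr\quad\text{for some }\beta\in[-\Lambda,\Lambda].\tag{2}$$
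The bounds are known and satisfy $0<s\le\sigma$, $0\le L\le\Lambda$ and $0<\Lambda\bar r\le s$.

The case $L=0$ is the linear effect of [1]. The case $L=\Lambda$ includes every effect with $|\tau(r)|\le\Lambda r$. Taking $s=\sigma$ makes the second condition in (1) redundant. A smaller $s$ describes responses that are usually near zero, such as conversions.

Put $D_i=2(2T_i-1)y_i$, so that $E[D\mid r]=\tau(r)$. The baseline estimator is the mean $\bar D$. It uses no checks and has variance at most $4\sigma^2/N$.

The *minimax margin of error* $\mathcal E(G)$ is the infimum of all $e$ for which some evaluation with budget $B$ satisfies
$$P(|\hat\rho-\rho|>e)\le0.05$$
under every law that obeys (1) and (2) and has intensity distribution $G$. In this definition the evaluation may depend on $G$.

## 5 Proposed evaluation method

The central quantity is the inflated variance
$$v(r)=\sigma^2+\frac{s^2}{mr}.$$
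For $r>0$ and $x>0$ let
$$u(r)=\frac r{v(r)},\qquad \phi_x(r)=\min\Big\{Lr,\frac{v(r)}{Nx}\Big\}.$$
We set $v(0)=\infty$, $u(0)=\phi_x(0)=0$ and $\phi_0(r)=Lr$.

### 5.1 Sampling: an unbiased weight at bounded cost

For product $i$, put $m_i=\frac m{24}(1+|y_i|/s)$. Make checks at the ticks of a simulated Poisson clock of rate one, so that triggers arrive at rate $r_i$. Draw an independent exponential deadline with mean $m_i$.

If no trigger arrives before the deadline, stop and set $g_i=0$. Otherwise continue until eleven more triggers arrive. Let $\xi_1,\dots,\xi_{11}$ be the waiting times for them, and set
$$g_i=1+\frac{\xi_1}{m_i},\qquad R_i=\frac4{\xi_2+\dots+\xi_6},\qquad R_i'=\frac4{\xi_7+\dots+\xi_{11}}.$$

The values $R_i,R_i'$ matter only when $g_i>0$. Given $(r,T,y)$ with $r>0$, we may therefore treat $g,R,R'$ as independent. Both $R/r$ and $R'/r$ have the law of $4/\Gamma$, where $\Gamma$ is Gamma with shape 5. In particular $E[R'\mid r]=r$.

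**Lemma 5.1.** *a) The expected number of checks per product is at most $m$.*

*b) For $r>0$,*
$$E[g\mid r,T,y]=1,\qquad E[g^2\mid r]\lesssim1+\frac1{mr},\qquad E[g^2D^2\mid r]\lesssim v(r).$$

*Proof.* The first phase has mean duration $m_i/(1+m_ir)$ and succeeds with probability $m_ir/(1+m_ir)$. The second has mean duration $11/r$. By optional stopping, the expected number of checks equals the expected duration. This is at most $12m_i$, and $E[12m_i]\le m$.

Since $E[1+\xi_1/m_i]=1+1/(m_ir)$, the conditional mean of $g$ is one. Its conditional second moment is at most $2(1+1/(m_ir))$. Now use $m_i\ge m/24$, $y^2/m_i\le24s|y|/m$ and (1). ∎

A rarely triggered product is expensive to follow up, but it is followed up correspondingly rarely. For this reason the cost stays bounded at every intensity.

### 5.2 Evaluation: combining measured and imputed effects

Take three disjoint groups of $\lfloor N/3\rfloor$ products, and let $\mathbb E_k$ denote the average over group $k$.

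1. Let $\hat\omega\ge0$ be the unique solution of $x=\hat M(x)$, where $\hat M(x)=\mathbb E_1[g\,\phi_x(R)]$.
2. Let $\hat\beta$ be $\mathbb E_2[g\,u(R)D]\big/\mathbb E_2[g\,u(R)R']$, clipped to $[-\Lambda,\Lambda]$, with $0/0=0$.
3. With $W=\mathbf 1\{NL\hat\omega\,u(R)\ge1\}$, put
$$\tilde\rho=\mathbb E_3\big[g\{WD+(1-W)\hat\beta R'\}\big].$$
4. Let $\hat\rho$ be the point of the interval $\bar D\pm20\sigma/\sqrt N$ nearest to $\tilde\rho$.

Frequently triggered products contribute their own responses, and the others contribute an imputed effect. The data choose the dividing line. Nothing depends on $G$, and the same checks serve every value of $L$.

### 5.3 The minimax error

Define
$$J=E\Big[\frac{r^2}{v(r)}\Big],\qquad \omega_1=\mu\min\{\Lambda,(NJ)^{-1/2}\}.$$
Let $M(x)=E[\phi_x(r)]$, which is continuous and nonincreasing. Let $\omega_2\ge0$ be its unique fixed point:
$$\omega_2=E\min\Big\{Lr,\frac{v(r)}{N\omega_2}\Big\}.$$
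The term $\omega_1$ is the error from estimating the common effect, and $\omega_2$ is the error from departures from it. Put
$$\Omega=\min\Big\{\frac\sigma{\sqrt N},\ \omega_1+\omega_2\Big\}.$$

**Theorem 5.2.** *There is a universal constant $C$ such that the following hold for every $G$, $N\ge3$, $m>0$ and all bounds allowed in Section 4.*

*a) $\mathcal E(G)\ge\Omega/16$.*

*b) The method above has budget $B$ and satisfies $P(|\hat\rho-\rho|>C\Omega)\le0.05$ under (1) and (2).*

*Hence $\mathcal E(G)\asymp\Omega$.*

*Proof.* See Appendix A. ∎

The same formula with $v\equiv\sigma^2$ gives the margin under full knowledge of the intensities. For the upper bound, known intensities let us simulate arbitrarily large $m$. For the lower bound, the divergence in Lemma A.1 is then at most $NE[\tau^2]/\sigma^2$, and the rest of the proof is unchanged.

**Corollary 5.3.** *If $L=0$ and $N\Lambda^2J\ge1$, then*
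$$\mathcal E(G)^2\asymp\frac{\sigma^2}N\cdot\frac{\mu^2}{\mu^2+E\big[r^2\min\{1,\,mr\sigma^2/s^2\}\big]}.$$

*Proof.* Here $\omega_2=0$, $\omega_1^2=\mu^2/(NJ)$ and $\sigma^2/v(r)\asymp\min\{1,mr\sigma^2/s^2\}$. ∎

A product of intensity $r$ thus yields a constant share of its full information once $m$ reaches $s^2/(\sigma^2r)$. For a binary response with conversion probability at most $p$, we can take $s=\sigma^2=p$. The threshold is then $p/r$, which can be well below one check per product.

## 6 Exact variance for linear effects

In this section $L=0$, $s=\sigma$ and $\mu>0$.

### 6.1 The value of checks on one product

Let $\nu$ be a randomized stopping time for the checks on one product. Let $\hat r_\nu$ be the posterior mean of $r$ at that time, under the prior $G$. Define
$$I(m)=\sup\{E[\hat r_\nu^2]:E[\nu]\le m\}.$$
Mixing stopping rules shows that $I$ is concave. It is nondecreasing and lies between $\mu^2$ and $E[r^2]$.

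For integer $m$ let $q_m(r)=1-(1-r)^m$, and interpolate linearly in $m$. This is the probability of a trigger in $m$ checks, with $m$ rounded at random. It is concave in $m$, and
$$1-e^{-mr}\le q_m(r)\le\min\{1,mr\}.$$
Put $Q=E[r^2q_m(r)]$.

**Theorem 6.1.** *For every $G$ and $m$,*
$$\frac{\sqrt Q}\mu-1\le\frac{\sqrt{I(m)}}\mu\le\frac{\sqrt Q}\mu+1.2 .$$

*Proof.* See Appendix B. ∎

Since $\mu^2\le I(m)$, it follows that $I(m)\ge Q/4$.

### 6.2 The minimax variance

Consider any sequence of problems, in which all parameters including $G$ and $m$ may vary, such that
$$\frac{\Lambda\bar r}\sigma\to0,\qquad\frac{N\Lambda^2Q}{\sigma^2}\to\infty,\qquad\liminf\frac Q{\mu^2}>0.\tag{3}$$
These conditions say that effects are small relative to noise, that the largest allowed effects are detectable, and that the checks have non-negligible value. They hold for fixed $G,m,\sigma$ when $\Lambda\to0$ and $\sqrt N\Lambda\to\infty$. They also allow vanishing trigger rates, $m\to0$ and $m\to\infty$.

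**Theorem 6.2.** *Assume (3), and let*
$$\mathcal V=\frac{4\sigma^2\mu^2}{N\,I(m)}.$$

*a) Every evaluation with budget $B$, even one that knows $G$, has worst-case mean squared error at least $(1-o(1))\mathcal V$.*

*b) For each $\epsilon>0$, an evaluation that depends only on $(\epsilon,N,B,\Lambda)$ and never makes more than $B$ checks has worst-case mean squared error at most $(1+\epsilon+o(1))\mathcal V$.*

*The worst case is over laws with intensity distribution $G$ that satisfy (1) and (2).*

*Proof.* See Appendix C. ∎

The endpoints $I=\mu^2$ and $I=E[r^2]$ correspond to the baseline and full-knowledge variances of [1], with $\sigma^2$ in place of their residual variances. Between these endpoints, the best factor of reduction in standard error is $\sqrt{I(m)}/\mu$. Theorem 6.1 evaluates it to within 1.2.

## 7 Comparison of budgets and designs

### 7.1 Linear versus arbitrary effects

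The cost of dropping linearity depends on how many products trigger very rarely.

**Corollary 7.1.** *Let $s=\sigma=\Lambda=\bar r=1$ and fix $\alpha>0$. Suppose $r=0$ with probability $1-\gamma$, and otherwise $r$ has density $\alpha r^{\alpha-1}$. Let $\gamma\to0$ and $n=N\gamma\to\infty$. The full-knowledge margin has order $\sqrt{\gamma/N}$. This order is achievable if and only if $m$ is at least of the following order, with constants depending on $\alpha$.*

| | $\alpha>1$ | $\alpha=1$ | $\alpha<1$ |
|---|---|---|---|
| Linear effects, $L=0$ | $1$ | $1$ | $1$ |
| Arbitrary effects, $L=1$ | $1$ | $\log n$ | $n^{(1-\alpha)/(2+2\alpha)}$ |

*Proof.* Put $t=n^{-1/2}$ and $x=\gamma t=\sqrt{\gamma/N}$. With $v\equiv1$ we have $\omega_1\asymp x$ and $\omega_2\le x$. Since $x=o(N^{-1/2})$, we have $\Omega\lesssim x$ exactly when $\omega_1,\omega_2\lesssim x$.

As $J\asymp\gamma\min\{1,m\}$, the condition on $\omega_1$ means $m\gtrsim1$. The function $M$ is nonincreasing and $M(x/C)\le CM(x)$ for $C\ge1$. So the condition on $\omega_2$ means $M(x)\lesssim x$. For $L=1$ this is
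$$\int_0^1\min\Big\{r,\frac t{mr}\Big\}r^{\alpha-1}dr\lesssim t.$$
In the three cases the integral has order $t/m$, $(t/m)\log(m/t)$ and $(t/m)^{(1+\alpha)/2}$. Solving for $m$ gives the table. ∎

### 7.2 Adaptive versus non-adaptive sampling

**Theorem 7.2.** *For all integers $m,K\ge1$ there is a distribution $G$ with the following properties. Fix $s=\sigma$ and $L=0$, and let $\Lambda\to0$ with $\sqrt N\Lambda\to\infty$.*

*a) Every non-adaptive evaluation, even one that knows $G$, has worst-case mean squared error at least $(1-o(1))\frac1{13}\cdot\frac{4\sigma^2}N$.*

*b) The adaptive bound satisfies $\mathcal V\le\frac9K\cdot\frac{4\sigma^2}N$.*

*Proof.* See Appendix D. ∎

## 8 Conclusion

Up to universal constants, a budget of trigger checks acts by adding $s^2/(mr)$ to the noise variance at intensity $r$, unless ignoring triggers is better. This determines the achievable precision, and the budget needed for it, with or without a linear effect. For small linear effects the exact constant is attainable as well.

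The bounds are worst-case over responses satisfying (1), so a fully known response law could allow further gains. So could observation-level responses, or sampling without replacement from very short logs. We have not optimized the constant in Theorem 5.2(b) or tested the methods on data. The exact constant for $L>0$ or $s<\sigma$ remains open.

## A Proof of Theorem 5.2

### A.1 Proof of Theorem 5.2: part a

**A family of response laws.** Let $p=s^2/\sigma^2$. For a function $0\le\tau\le s$, put $f=\tau/(2s)$. Under $P_\tau$ let $y=(2T-1)z\sigma^2/s$, where $z\in\{0,\pm1\}$ and
$$P_\tau(z=\pm1\mid r,T)=\tfrac p2(1\pm f(r)).$$
Then (1) holds with equality, and the treatment effect is $\tau$.

Fix an evaluation, and let $\mathcal H$ be everything it sees, including its randomization. Suppose product $i$ receives $\nu_i$ checks, of which $k_i$ are triggers. Under $P_0$ the responses are independent of the intensities, and each choice of the evaluation depends only on its past. So, given $\mathcal H$, the $r_i$ are independent with laws proportional to $r^{k_i}(1-r)^{\nu_i-k_i}dG(r)$. Averaging the full likelihood ratio $\prod_i(1+z_if(r_i))$ gives
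$$\frac{dP_\tau}{dP_0}(\mathcal H)=\prod_i(1+z_i\hat f_i),\qquad\hat f_i=E_0[f(r_i)\mid\mathcal H].\tag{4}$$

**The chance of seeing a trigger.** Call product $i$ *hit* if $k_i\ge1$. Let $V_i\le\infty$ be the number of checks it would receive if all its checks were non-triggers and everything else were unchanged. Under $P_0$, $V_i$ is independent of $r_i$ and of that product's checks. The actual run agrees with this hypothetical run until the product's first trigger. Therefore
$$P_0(\text{hit}\mid r_i=r)=r\psi_i(r),\qquad E_0[\nu_i]\ge E[\psi_i(r)],\qquad\psi_i(r)=\sum_{j\ge0}P_0(V_i>j)(1-r)^j.\tag{5}$$
Let $r_*$ be a median of $G$. Since $\psi_i$ is nonincreasing, $E[\psi_i(r)]\ge\psi_i(r_*)/2$. Hence
$$P_0(\text{hit}\mid r_i=r)\le2rE_0[\nu_i]\qquad\text{for }r\ge r_*.\tag{6}$$

**Lemma A.1.** *If $0\le\tau\le s$, and $\tau(r)\le2E[\tau]$ for $r<r_*$, then the laws of $\mathcal H$ satisfy*
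$$\mathrm{KL}(P_0\|P_\tau)\le\frac{4N(E[\tau])^2}{\sigma^2}+N\,E\Big[\frac{\tau^2}v\Big].$$

*Proof.* For $|x|\le1/2$ we have $-\log(1+x)\le-x+x^2$. Also $E_0[z_i\hat f_i]=E_0[z_if(r_i)]=0$. By (4), the divergence is at most $\sum_iE_0[z_i^2\hat f_i^2]$.

Suppose product $i$ is not hit. Its posterior density relative to $G$ is nonincreasing, and hence is at most 2 on $[r_*,1]$. The parts of $\hat f_i$ from $r<r_*$ and from $r\ge r_*$ are each at most $2E[f]$. So $\hat f_i\le4E[f]$.

If the product is hit, Jensen's inequality gives
$$\hat f_i^2\le4(E[f])^2+E_0[f(r_i)^2\mathbf 1\{r_i\ge r_*\}\mid\mathcal H].$$
Using $P_0(z_i\ne0\mid r_i)=p$ and (6), we obtain
$$E_0[z_i^2\hat f_i^2]\le16p(E[f])^2+E\big[f(r)^2\min\{p,2rE_0[\nu_i]\}\big].$$
Sum over $i$. By concavity and the budget, we may replace each $E_0[\nu_i]$ by $m$. Finally, $16p(E[f])^2=4(E[\tau])^2/\sigma^2$ and $f^2\min\{p,2mr\}\le\tau^2/v$. ∎

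**Choice of the alternative.** Assume $\Omega>0$. We find an effect $\tau$ that obeys (2) and the hypotheses of the lemma, and has
$$N\,E[\tau^2/v]\le1,\qquad E[\tau]\ge\Omega/4.$$
Each choice below has $0\le\tau\le\Lambda r\le s$.

- Suppose $\omega_1\ge\omega_2$. Take $\tau=(\omega_1/\mu)r$. Then $E[\tau]=\omega_1$ and $NE[\tau^2/v]\le1$. The hypothesis below $r_*$ holds because $r_*\le2\mu$.
- Suppose $\omega_2>\omega_1$ and $Lr_*\le2\omega_2$. Take $\tau=\phi_{\omega_2}$. Then $E[\tau]=\omega_2$ and $NE[\tau^2/v]\le E[\tau]/\omega_2=1$. Below $r_*$ we have $\tau\le Lr_*\le2E[\tau]$.
- Suppose $\omega_2>\omega_1$ and $Lr_*>2\omega_2$. Take $\tau=\min\{\omega_2,\sigma/\sqrt N\}\mathbf 1\{r\ge r_*\}$, which is at most $Lr$. The requirements follow from $v\ge\sigma^2$ and $P(r\ge r_*)\ge1/2$.

Multiply $\tau$ by a factor at most $1/2$ so that $E[\tau]=\Omega/8$. The lemma bounds the divergence by $1/16+1/4<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under $P_0$ or under $P_\tau$, the error is therefore at least $\Omega/16$ with probability at least $1/4$. ∎

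### A.2 Proof of Theorem 5.2: part b

The budget follows from Lemma 5.1. If $\mu=0$, then $\tilde\rho=\rho=0$ and only Step 4 is needed. Assume $\mu>0$, and put $d=(\bar r+1/m)/N$. For $0<r\le\bar r$,
$$v(r)\ge s^2\Big(1+\frac1{mr}\Big)\ge\Lambda^2Nd\,r,\qquad\text{and hence}\qquad\Lambda^2\mu d\le\frac{\mu^2}{NJ}.\tag{7}$$

Let $\varphi$ be any of $u$, $1/u$ and $\phi_x$. Multiplying its argument by $\lambda$ changes it by a factor of at most $\max\{\lambda,1/\lambda\}^2$ in either direction. Both $R/r$ and $r/R$ have finite fourth moments that do not depend on $r$. Thus
$$E[\varphi(R)\mid r]\asymp\varphi(r),\qquad E[\varphi(R)^2\mid r]\lesssim\varphi(r)^2.\tag{8}$$
Products with $r=0$ have $g=0$ and $\tau=0$, and contribute nothing in Steps 1 to 3.

**Step 1. With probability at least 0.98, $\hat\omega+M(\hat\omega)\lesssim\omega_2$.**

This is trivial if $L=0$. Otherwise Lemma 5.1, (8) and $\phi_x\le Lr$ give
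$$E[\hat M(\omega_2)]\asymp\omega_2,\qquad\operatorname{Var}\hat M(\omega_2)\lesssim\frac1NE\Big[\Big(1+\frac1{mr}\Big)\phi_{\omega_2}^2\Big]\le Ld\,\omega_2.$$
Since $\hat M$ is nonincreasing, $\hat\omega$ lies between $\omega_2$ and $\hat M(\omega_2)$. Markov's inequality gives $\hat\omega\lesssim\omega_2$ with probability at least 0.99.

Let $C_1$ be a large constant. If $\omega_2\ge C_1Ld$, Chebyshev's inequality gives $\hat\omega\ge c\omega_2$ with probability at least 0.99, for a constant $c\in(0,1]$. Then $M(\hat\omega)\le M(\omega_2)/c=\omega_2/c$.

If $\omega_2<C_1Ld$, then (7) gives $\phi_{\omega_2}(r)\ge Lr/C_1$. In this case $M(\hat\omega)\le L\mu\le C_1\omega_2$ always holds.

**Step 2. With probability at least 0.99, $|\hat\beta-\beta|\lesssim L+\omega_1/\mu$.**

Write $\hat S$ and $\hat A$ for the numerator and denominator in $\hat\beta$, and put $A=E[\hat A]$. By Lemma 5.1, (8) and (2), we have $A\asymp J$ and $|E[\hat S]-\beta A|\le LA$. Since $E[vu^2]=J$ and $1+1/(mr)\le v/s^2$,
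$$\operatorname{Var}\hat S\lesssim\frac JN,\qquad\operatorname{Var}\hat A\lesssim\frac{\bar r^2J}{s^2N}\le\frac J{\Lambda^2N}.$$
If $\Lambda^2NJ$ exceeds a large constant, Chebyshev's inequality shows that, with probability at least 0.99,
$$\hat A\ge A/2\qquad\text{and}\qquad|\hat S-\beta\hat A|\lesssim LA+\sqrt{J/N}.$$
This proves the claim in that case. Otherwise $|\hat\beta-\beta|\le2\Lambda\lesssim\omega_1/\mu$.

**Step 3. The error of $\tilde\rho$.**

Condition on groups 1 and 2, on the events of Steps 1 and 2. Write $x=\hat\omega$ and $\bar W(r)=P(W=1\mid r)$. Apply Markov's inequality to $u(R)$ and to $1/u(R)$, and use (8). This gives
$$v(r)\bar W(r)\lesssim Nx\,\phi_x(r),\qquad Lr(1-\bar W(r))\lesssim\phi_x(r).$$
Both bounds also hold when $Lx=0$, since then $W=0$.

The conditional bias is $E[(1-\bar W)(\hat\beta r-\tau)]$. Its absolute value is at most
$$(|\hat\beta-\beta|+L)\,E[r(1-\bar W)]\lesssim\omega_1+M(x)\lesssim\omega_1+\omega_2.$$

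The average of $gWD$ has variance $\lesssim E[v\bar W]/N\lesssim xM(x)\lesssim\omega_2^2$. The average of $g(1-W)\hat\beta R'$ has variance $\lesssim\Lambda^2\mu d$ and mean absolute value at most $\Lambda\mu$. By (7), its mean absolute deviation is $\lesssim\omega_1$.

Markov's inequality now gives $|\tilde\rho-\rho|\lesssim\omega_1+\omega_2$ with conditional probability at least 0.99.

**Step 4. Projection.**

By Chebyshev's inequality, the interval $\bar D\pm20\sigma/\sqrt N$ contains $\rho$ with probability at least 0.99. On that event,
$$|\hat\rho-\rho|\le\min\{|\tilde\rho-\rho|,\ 40\sigma/\sqrt N\}.$$
The failure probabilities sum to at most 0.05. ∎

## B Proof of Theorem 6.1

**Upper bound.** Fix a stopping time with $E[\nu]\le m$, and define $V$ as in Appendix A.1. Since $(1-r)^j$ is nonincreasing, $E[r(1-r)^j]\le\mu E[(1-r)^j]$. Together with (5), this gives
$$\hat r_\nu\le\mu\ \text{ if the product is not hit},\qquad P(\text{hit})\le\mu E[\nu].\tag{9}$$
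Jensen's inequality on the event of a hit then gives $E[\hat r_\nu^2]\le\mu^2+E[r^2q_V(r)]$.

Fix $\delta\in(0,1)$ and let $H=\lceil\delta/\mu\rceil$. For $j<H$ we have $E[(1-r)^j]\ge1-\delta$. So (5) gives $E[\min\{V,H\}]\le m/(1-\delta)$. By concavity of $q$ in its index, for each fixed $r$,
$$E[q_V(r)\mid r]\le\frac{q_m(r)}{1-\delta}+P(V>H)(1-r)^H.$$
Also $r(1-r)^H\le1/(eH)\le\mu/(e\delta)$, and $P(V>H)\le m\mu/(\delta(1-\delta))$. Hence
$$I(m)\le\mu^2+\frac Q{1-\delta}+\frac{\mu^2}{e\delta}\min\Big\{1,\frac{m\mu}{\delta(1-\delta)}\Big\}.\tag{10}$$
Bound the minimum by 1 and optimize over $\delta$. This gives
$$I(m)\le\mu^2+(\sqrt Q+\mu/\sqrt e)^2\le(\sqrt Q+1.2\mu)^2.$$

**Lower bound.** Let $F=\sqrt Q/\mu$. We may assume $F>1$, and we put $t=1/F$. Make $(1-t)m$ checks, rounding at random. If none is a trigger, set $w=0$. Otherwise make a Poisson number of further checks with mean $H=t/((1-t)\mu)$, and let $w$ be their trigger count divided by $H$. By (9), the expected cost is at most $m$.

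Let $Q'=E[r^2q_{(1-t)m}(r)]\ge(1-t)Q$. Then $E[wr]=Q'$ and $E[w^2]\le Q'+\mu/H$. By the Cauchy–Schwarz inequality,
$$I(m)\ge\frac{(E[wr])^2}{E[w^2]}\ge\frac{(1-t)Q^2}{Q+\mu^2/t}=\mu^2F^2\,\frac{F-1}{F+1}\ge\mu^2(F-1)^2.\qquad∎$$

## C Proof of Theorem 6.2

### C.1 Proof of Theorem 6.2: part a

Use the laws of Appendix A.1 with $p=1$ and $f=\theta r$, and call them $P_\theta$. Here $|\theta|\le a:=\Lambda/(2\sigma)$ and $\rho=2\sigma\mu\theta$. Put $\kappa=a\bar r$, which tends to zero.

By (4), the likelihood ratio is $\prod_i(1+\theta z_i\hat r_i)$, where $\hat r_i=E_0[r_i\mid\mathcal H]$. This is a polynomial in $\theta$ with bounded coefficients, and it is bounded away from zero. We may therefore differentiate twice under the expectation. The Fisher information is
$$\mathcal I(\theta)=\sum_iE_\theta\frac{\hat r_i^2}{(1+\theta z_i\hat r_i)^2}\le(1-\kappa)^{-2}\sum_iE_\theta[\hat r_i^2].$$

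Let $P^{(i)}$ be the law in which product $i$ follows $P_0$ and the others follow $P_\theta$. Then $dP_\theta/dP^{(i)}\in[1-\kappa,1+\kappa]$. Under $P^{(i)}$, the intensity and checks of product $i$ are independent of all other inputs to the evaluation. So $\nu_i$ is a randomized stopping time for those checks, and
$$E_\theta[\hat r_i^2]\le(1+\kappa)\,I\big(E^{(i)}[\nu_i]\big)\le(1+\kappa)\,I\Big(\frac{E_\theta[\nu_i]}{1-\kappa}\Big).$$
Concavity and the budget give $\mathcal I(\theta)\le(1+\kappa)(1-\kappa)^{-3}NI(m)$.

The van Trees inequality [17] bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the information of the prior. The prior density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$ has information $\pi^2/a^2$. Hence
$$\sup_\theta E_\theta(\hat\rho-\rho)^2\ge\frac{4\sigma^2\mu^2}{(1+o(1))NI(m)+4\pi^2\sigma^2/\Lambda^2}.$$
The last term in the denominator is negligible, by (3) and $I(m)\ge Q/4$. ∎

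### C.2 Proof of Theorem 6.2: part b

Fix a small $\epsilon$ and write $I=I(m)$. Here $C$ is universal and $C_\epsilon$ depends only on $\epsilon$. The constants in $\lesssim$ may depend on $\epsilon$ and on the lower limit in (3).

We construct an evaluation with at most $(1+C_0\epsilon)Nm$ checks and error at most $(1+C\epsilon+o(1))\mathcal V$, where $C_0$ is universal. Running it with $m/(1+C_0\epsilon)$ and renaming $\epsilon$ proves the theorem, since $I$ and $Q$ are nonnegative and concave in $m$. If the evaluation reaches its cap on checks, it stops and returns zero.

By Theorem 6.1 and (3), $I\asymp Q$. Put $\eta=\bar r^2/(NQ)$. From (3) and $Q\le\mu\bar r\min\{1,m\bar r\}$,
$$\eta\to0,\qquad\Lambda^2\mu^2\eta=o(\mathcal V),\qquad\frac1N\le\frac{\bar r}{N\mu}\le\eta,\qquad\frac1{Nm\mu}\le\eta,\qquad\frac\mu m\lesssim\bar r^2.\tag{11}$$
Call an event *rare* if its probability is $\lesssim\eta$.

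**Step 1. Estimating $\mu$.**

On each of $\lceil\epsilon N\rceil$ products, make a Poisson number of checks with mean $m$. Let $\hat\mu$ be the average trigger count divided by $m$. It is unbiased, and $\operatorname{Var}\hat\mu\lesssim\mu^2\eta$ by (11). Return zero if $\hat\mu=0$. Outside a rare event, $|\hat\mu/\mu-1|\le\epsilon$. Condition on such a value of $\hat\mu$.

**Step 2. Weighted rules.**

A *weighted rule* is a stopping time $\nu$ for one product, together with a weight $w\ge0$ computed from its checks. Its value is
$$U=E[2wr-w^2]=E[r^2]-E(w-r)^2\le\frac{(E[wr])^2}{E[w^2]}.$$
Every rule used below satisfies
$$E[\nu]\lesssim m,\qquad E[\nu^2]\lesssim m^2+\frac m\mu,\qquad E[w^2]\lesssim I,\qquad w\lesssim\mu\ \text{ if the product is not hit}.\tag{12}$$

After a rule stops, make a Poisson number of fresh checks with mean $\ell$. Take $\ell=\epsilon/\hat\mu$ if the product was hit, and $\ell=\epsilon m$ otherwise. Let $Z$ be $w/\ell$ times the fresh trigger count. Then $E[Z\mid r]=rE[w\mid r]$, and by (11) and (12),
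$$E[Z^2]=E[w^2(r^2+r/\ell)]\lesssim\bar r^2E[w^2]+\mu^3/m\lesssim\bar r^2I.\tag{13}$$

By (9), the fresh checks cost at most $\epsilon m+2\epsilon E[\nu]$ on average. The total cost of a product has second moment $\lesssim m^2+m/\mu\lesssim Nm^2\eta$, and the same holds in Step 1. By Chebyshev's inequality, it is rare for any stage to exceed its expected cost by $\epsilon Nm$.

**Step 3. Finding a good rule.**

We find, outside a rare event, a rule that satisfies (12) and
$$E[\nu]\le(1+C\epsilon)m,\qquad U\ge(1-C\epsilon)I.\tag{14}$$

*Case 1: $m\hat\mu\le\epsilon^4$.* Make $m$ checks, rounding at random. If none is a trigger, set $w=\hat\mu$. Otherwise make a Poisson number of further checks with mean $H=\epsilon/\hat\mu$, and let $w$ be their trigger count divided by $H$.

The probability of a hit is at most $m\mu$, and $E[w^2]\le\hat\mu^2+Q+\mu/H$. This gives (12) and $E[\nu]\le(1+2\epsilon)m$. Direct calculation gives
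$$U\ge Q+\mu^2-(\hat\mu-\mu)^2-(2+1/\epsilon)\hat\mu\,E[rq_m(r)].$$
By the Cauchy–Schwarz inequality, $E[rq_m(r)]\le\sqrt{Qm\mu}\le2\epsilon^2\sqrt Q$. So $U\ge(1-C\epsilon)(Q+\mu^2)$. Inequality (10) with $\delta=\epsilon$ gives $I\le(1+C\epsilon)(Q+\mu^2)$, and (14) follows.

*Case 2: $m\hat\mu>\epsilon^4$.* Here $1/\mu\le C_\epsilon m$. Since $Q\ge q_m(\mu/2)E[r^2;r\ge\mu/2]\ge\frac34q_m(\mu/2)E[r^2]$, we also have
$$E[r^2]\le C_\epsilon I.\tag{15}$$
Group the checks into blocks of length $h=\lceil\epsilon^5/\hat\mu\rceil$, and put $b=\lceil\epsilon^{-6}\rceil$. Then $h-1\le\epsilon m$ and $C_\epsilon^{-1}\le h\mu\le2$. Let $k_j$ be the trigger count in the first $j$ blocks.

For an integer $K$, let $\Pi$ consist of the deterministic rules of the following form.

- The rule sees only block counts, and stops after between 0 and $b$ blocks.
- As soon as $k_j>K$, it stops and uses $w=k_j/(jh)$.
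- If it stops otherwise, its weight is a multiple of $\epsilon\hat\mu$ in $[0,K^2\hat\mu]$.

The size of $\Pi$ is bounded in terms of $\epsilon$ and $K$. We claim that, for a large $K$ depending only on $\epsilon$, some mixture of these rules has $E[\nu]\le(1+\epsilon)m$ and $U\ge(1-C\epsilon)I$.

Start from a stopping time with $E[\nu]\le m$ and $E[\hat r_\nu^2]\ge(1-\epsilon)I$, and use the posterior mean as weight. Round $\nu$ up to a multiple of $h$. This costs at most $\epsilon m$ and does not reduce $U$. Next truncate at $bh$. This reduces $U$ by at most
$$E(r-\hat r_{bh})^2\le\frac\mu{bh}\le2\epsilon\mu^2.$$
Given the block counts, the order within blocks is independent of $r$ and can be simulated. So the rule is a mixture of deterministic rules that see only block counts.

Finally, impose the forced stop when $k_j>K$. On the other paths, cap the posterior mean at $K^2\hat\mu$ and round it down to the grid. The cap is inactive when $\nu=0$. By Jensen's inequality, these changes increase $E(w-r)^2$ by at most
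$$2\epsilon^2\hat\mu^2+2E[r^2;\ r>K^2\hat\mu,\ k_1\le K]+\sum_{j=1}^bE\Big[\Big(\frac{k_j}{jh}-r\Big)^2;\ k_j>K\Big].$$
We bound the last two terms for large $K$.

- If $r>K^2\hat\mu$, then $hr\ge\epsilon^5K^2\ge2K$. Chebyshev's inequality gives $P(k_1\le K\mid r)\le4/(\epsilon^5K^2)$.
- If $r\ge\sqrt K\mu$, each term of the sum is, given $r$, at most $r/h\le C_\epsilon r^2/\sqrt K$.
- If $r<\sqrt K\mu$, then $jhr\le C_\epsilon\sqrt K\le K$. Each term is, given $r$, at most $E[k_j^6\mid r]/(K^4h^2)\le C_\epsilon\mu^2/K$.

These contributions total at most $C_\epsilon K^{-1/2}E[r^2]$. By (15), this is at most $\epsilon I$ for large $K$, which proves the claim.

Every rule in $\Pi$ has $\nu\le bh\le C_\epsilon m$ and $w\le K^2\hat\mu+k_b/h$. Binomial moment bounds and (15) give (12), and also
$$E[w^4]\lesssim\mu^4+E[r^4]\lesssim\bar r^2I.$$
Try each rule on $\lceil\epsilon'N\rceil$ fresh products. Choose $\epsilon'$, depending only on $\epsilon$, so that for large $N$ these trials use at most $\epsilon N$ products and $\epsilon Nm$ expected checks.

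Estimate $U$ by the sample mean of $2Z-w^2$, and $E[\nu]$ by the sample mean of $\nu$. By (11) and (13), the variances are $\lesssim I^2\eta$ and $\lesssim m^2\eta$. Outside a rare event, all these estimates are accurate to within $\epsilon I$ and $\epsilon m$ respectively. Among mixtures with estimated cost at most $(1+2\epsilon)m$, choose one with the largest estimated value. It satisfies (12) and (14).

**Step 4. Estimating the effect.**

Run the chosen rule on the remaining $n\ge(1-C\epsilon)N$ products. Let $\hat\beta$ be $\sum w_iD_i/\sum Z_i$ clipped to $[-\Lambda,\Lambda]$, or zero if the denominator vanishes. Return $\hat\rho=\hat\mu\hat\beta$. For large enough $C_0$, reaching the cap on checks is rare.

Condition on the earlier stages, and let $A=E[Z]=E[wr]\ge U/2\gtrsim I$. By (13), it is rare that $\sum Z_i<(1-\epsilon)nA$. Outside the rare events,
$$|\hat\rho-\rho|\le\frac{(1+\epsilon)\mu}{(1-\epsilon)nA}\Big|\sum_i(w_iD_i-\beta Z_i)\Big|+\Lambda|\hat\mu-\mu|.$$
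Given $r$, the weight $w$ is independent of $D$. So the summands are independent with mean zero, and
$$\frac{\|wD-\beta Z\|_2}A\le\frac{2\sigma\|w\|_2+\Lambda\|Z\|_2}A\le\frac{2\sigma}{\sqrt U}+o\Big(\frac\sigma{\sqrt I}\Big).$$
The first term in the error bound therefore has second moment at most $(1+C\epsilon+o(1))\mathcal V$. The second has second moment $o(\mathcal V)$, by (11).

On the rare events, $|\hat\rho-\rho|\le\Lambda(\hat\mu+\mu)$, where $\hat\mu$ is the value Step 1 would give without the cap. These events contribute $\lesssim\Lambda^2(\mu^2\eta+\operatorname{Var}\hat\mu)=o(\mathcal V)$. All bounds are uniform over (1) and (2). ∎

## D Proof of Theorem 7.2

For $j=1,\dots,K$, let $G$ put mass $a^2/(mb_j^3)$ at $b_j=2^{-j}/m$. Put the remaining mass at $a$. We take $a>0$ small, with $m$ and $K$ fixed, so that $\mu=a+O(a^2)$. The $O(\cdot)$ constants depend only on $m$ and $K$.

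### D.1 Proof of Theorem 7.2: part a

Let $I_{\rm na}(m)$ be defined like $I(m)$, with $\nu$ required to be independent of $r$ and of the checks. It is concave and at least $\mu^2$. For a non-adaptive evaluation, $\nu_i$ has this independence under $P^{(i)}$. So Appendix C.1 applies with $I_{\rm na}$ in place of $I$. It suffices to show that $I_{\rm na}(m)\le13\mu^2$.

Make $n$ checks, let $k$ be the trigger count, and put $r^+=r\mathbf 1\{r>a\}$. Then
$$E[\hat r_n^2]\le2a^2+2E\big[(E[r^+\mid k])^2\big].$$
Split the last expectation according to $k$.

- By (9), the part with $k=0$ is at most $\mu^2$.
- For $n\ge1$, the part with $k\ge2$ is at most
$$E[(r^+)^2\min\{1,n^2r^2\}]=\frac{a^2n}m\sum_j\min\Big\{\frac1{nb_j},nb_j\Big\}\le\frac{4a^2n}m.$$
- The part with $k=1$ is $O(na^3)$. For $1\le n\le1/a$, this follows from $E[r^+;k=1]=O(na^2)$ and $P(k=1)\ge na/(2e)$. For $n>1/a$, it follows from $E[(r^+)^2]=O(a^2)$.

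Average over any law of $n$ with mean at most $m$. This gives $I_{\rm na}(m)\le12a^2+O(a^3)$, which is at most $13\mu^2$ for small $a$. ∎

### D.2 Proof of Theorem 7.2: part b

Since $mb_j\le1$, we have $q_m(b_j)\ge mb_j/2$. Hence $Q\ge Ka^2/2$. For small $a$, it follows that $I(m)\ge Q/4\ge K\mu^2/9$. ∎
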